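\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\pb}{\mathbf{p}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Jb}{\mathbf{J}}
\newcommand{\Tb}{\mathbf{T}}
\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\mub}{\boldsymbol{\mu}}
\newcommand{\hf}{\hat f}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

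\title{\bf Short Proofs of the Risk Bound and Limit Theorems for Neural Networks in Generalized Nonparametric Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For exponential family outcomes, Meng and Li showed that the risk of a sparse ReLU network estimator lies between one half and twice its optimization error, up to a term of order $\phi_nL\log^2n$. We obtain both sides of this bound from one exponential moment and one use of Jensen's inequality. The proof needs no ghost sample, Bernstein inequality, truncation or tail integration. We also give short proofs of their two limit theorems for subsampled ensembles, both based on a single estimate for the overlap of two random subsamples. The limit theorems are proved under a variance condition weaker than the one used in the original proofs. An example shows that asymptotic normality can fail under the assumptions as printed.
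\end{abstract}

\section{Introduction}

Many regression problems ask for the mean of a binary, count or continuous outcome $y$ at a covariate value $\xb$, together with a measure of its uncertainty. Deep neural networks (DNNs) are a common choice of estimator. Their training seldom reaches a global optimum, so a useful risk bound must account for the optimization error. \citet{sh} proved a two-sided bound of this kind for least squares with Gaussian noise. \citet{ml} extended it to generalized nonparametric regression models (GNRMs), where the noise is sub-exponential and its law varies with $\xb$. They then used it to study confidence intervals based on an ensemble of networks fitted to subsamples.

The proof of the risk bound in \citet{ml} passes through the risk at the design points. A ghost sample and Bernstein's inequality compare that quantity with the population risk. A second Bernstein inequality and a truncation argument compare it with the training loss. Each comparison requires a normalized maximum and a tail integral, and four lemmas are finally combined through quadratic inequalities. More recently, \citet{li} treated repeated measurements with a finite net and a conditional Bernstein inequality, and \citet{huang} bounded the Hellinger risk in a count autoregression with an exponential supermartingale. Both oracle inequalities are upper bounds.

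Our argument belongs to an older line of work, in which exponential moments of the excess loss are summed or averaged over the model \citep{bc,zhang,vanerven,gm}. The closest version we know is the $(\eta,c)$-central condition of \citet{wu}, which has the form of our inequality \eqref{eq:mgf} with a negative exponent. That device is not new. The point here is that in a GNRM one Taylor expansion gives the inequality for exponents of both signs, and the two signs give the whole two-sided theorem.

For subsampled ensembles, the approach through the first Hoeffding projection is that of \citet{mh}, \citet{wa} and \citet{pcm}. The infinitesimal jackknife and its Monte Carlo correction were developed by \citet{efron}, \citet{whe} and \citet{pms}. The last paper notes the analogy between the correction and unbiased estimation of a squared mean, which we use. \citet{li} proves consistency of a related variance estimator when the base learner is asymptotically linear and the number $B$ of subsamples satisfies $B/n\to\infty$. As in \citet{ml}, we allow $B\asymp n$ and do not assume such linearity.

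This note makes two simplifications. First, we compare the training loss directly with the population risk, without separating the noise from the design (Proposition~\ref{prop:key}). The dependence of the noise on $\xb$ then needs no special treatment, and the risk bound follows in a few lines. Second, we control the higher-order terms of the ensemble and of its variance estimator together (Lemma~\ref{lem:overlap}), which replaces two separate expansions in binomial coefficients. We also prove the entropy and approximation bounds that \citet{ml} quote from \citet{sh}. The only results we import are textbook ones, chiefly the Hoeffding decomposition and the Lindeberg theorem.

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:res} states the three theorems, numbered as in \citet{ml}, and explains two places where the printed assumptions need repair. Section~\ref{sec:disc} comments on what remains open. All proofs are in the Supplementary Material.

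\medskip\noindent
{\em Notation.} We write $[n]=\{1,\ldots,n\}$, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm. The relation $a\lesssim b$ means $a=O(b)$, and $a\asymp b$ means that also $b\lesssim a$. The law of one observation is $P$, the empirical measure is $P_n$, and $Pg=\int g\,dP$. A bar denotes an average over $j\in[B]$. Estimators are assumed measurable.

\section{The Preamble}\label{sec:pre}

\subsection{Deep Neural Networks}
Let $\sigma(u)=\max(u,0)$. A network with $L$ hidden layers and widths $\pb=(p_0,\ldots,p_{L+1})$, where $p_0=p$ and $p_{L+1}=1$, applies the maps $\ub\mapsto\sigma(\Wb_l\ub+\vb_l)$ for $l=0,\ldots,L-1$ and then $\ub\mapsto\Wb_L\ub+\vb_L$. The class $\cF=\cF(L,\pb,s,F)$ consists of the networks $f$ with $\|f\|_\infty\le F$, with all parameters in $[-1,1]$, and with at most $s$ nonzero entries in $(\Wb_l,\vb_l)_{1\le l\le L}$.

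\subsection{Generalized Nonparametric Regression}
The observations $\zb_i=(\xb_i,y_i)$, $i\in[n]$, are independent copies of $\zb=(\xb,y)$. The covariate has support $\cX\subset\RR^p$, and
\begin{equation}\label{eq:model}
p(y|\xb)=h(y)\exp\{yf_0(\xb)-\psi(f_0(\xb))\}
\end{equation}
with $\psi$ smooth, so that $\EE(y|\xb)=\psi'(f_0(\xb))$. The excess loss of a function $f$ is
\[
\ell_f(\zb)=-y\{f(\xb)-f_0(\xb)\}+\psi(f(\xb))-\psi(f_0(\xb)).
\]

\subsection{Risk, Optimization Error and Smoothness}
Let $\hf_n^{\opt}$ minimize $P_n\ell_f$ over $\cF$. The risk and the optimization error of an estimator $\hf_n\in\cF$ are
\[
R_n(\hf_n,f_0)=\EE P\ell_{\hf_n},\qquad
\Delta_n(\hf_n)=\EE\big(P_n\ell_{\hf_n}-P_n\ell_{\hf_n^{\opt}}\big)\ge0 .
\]
The class $\cG=\cG(q,\mathbf d,\mathbf t,\mathbf m,K)$ consists of the compositions $g_q\circ\cdots\circ g_0$ of maps $g_i:[a_i,b_i]^{d_i}\to[a_{i+1},b_{i+1}]^{d_{i+1}}$, where $|a_i|,|b_i|\le K$, $d_0=p$ and $d_{q+1}=1$. Each coordinate of $g_i$ depends on at most $t_i$ variables and has $m_i$-H\"older norm at most $K$. Functions of $\xb$ are considered on $[a_0,b_0]^p\supset\cX$. Put
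\[
m_i^*=m_i\prod_{l=i+1}^q(m_l\wedge1),\qquad
c_*=\min_{0\le i\le q}\frac{2m_i^*}{2m_i^*+t_i},\qquad \phi_n=n^{-c_*}.
\]

\subsection{Ensemble Subsampling}
Let $\cI_1,\ldots,\cI_B$ be uniformly chosen $r$-subsets of $[n]$, independent of each other and of the data. A rule that is symmetric in its $r$ observations produces $\hf^{(j)}\in\cF$ from $(\zb_i)_{i\in\cI_j}$, and the ensemble is $\hf^B=B^{-1}\sum_j\hf^{(j)}$. Let $\Jb_j\in\{0,1\}^n$ be the indicator vector of $\cI_j$. At a point $\xb_*$, the variance estimator of \citet{ml} is
\begin{equation}\label{eq:sigma}
\hat\sigma_*^2=\frac{n(n-1)}{(n-r)^2}\bigg\{\|\bar\Zb\|^2-\frac{1}{B(B-1)}\sum_{j=1}^B\|\Zb_j-\bar\Zb\|^2\bigg\},
\end{equation}
where $\Zb_j=(\Jb_j-\bar\Jb)\{\hf^{(j)}(\xb_*)-\hf^B(\xb_*)\}$.

\section{Theoretical Results}\label{sec:res}

Let $\hf_r$ be the fit on $\zb_1,\ldots,\zb_r$, and define
\[
\xi_{1,r}(\xb)=\Var\big[\EE\{\hf_r(\xb)|\zb_1\}\big],\qquad \omega_n^2(\xb)=r^2\xi_{1,r}(\xb)/n .
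\]
Equivalently, $\xi_{1,r}$ is the covariance of two fits that share exactly one observation.

\begin{assumption}\label{a1}
Model \eqref{eq:model} holds with $f_0\in\cG$. The family is nondegenerate, so that $\psi''>0$. For some $\kappa>0$, $\PP\{|y-\EE(y|\xb)|\ge t\,|\,\xb\}\le2e^{-t/\kappa}$ for all $\xb$ and $t>0$.
\end{assumption}

\begin{assumption}\label{a2}
(i) $F\ge\max(K,1)$; (ii) $\sum_{i=0}^q\log_2(4t_i\vee4m_i)\log_2n\le L\lesssim\log^\alpha n$ for some $\alpha>1$; (iii) $n\phi_n\lesssim\min_{l\in[L]}p_l\le\max_{l\in[L]}p_l\lesssim n$; (iv) $n\phi_n\lesssim s\lesssim n\phi_n\log n$. For fits on subsamples, $n$ is replaced by $r$.
\end{assumption}

\begin{assumption}\label{a3}
$\Delta_r(\hf_r)\lesssim\phi_rL\log^2r$.
\end{assumption}

\begin{assumption}\label{a4}
$\inf_{\xb\in\cX}\xi_{1,r}(\xb)\gtrsim r^{-1-\varepsilon}$ for some $\varepsilon>0$, $r=n^\gamma$ with $1/(1+c_*)<\gamma<1$, and $B\gtrsim n$.
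\end{assumption}

These are the assumptions of \citet{ml}, except that the lower bound on $s$ is not printed there. It is implicit, because they invoke the approximation result of \citet{sh}, which takes $s\asymp n\phi_n\log n$. Some lower bound is necessary: for $s=1$ the class contains only constants, and the risk bound fails.

\begin{theorem}\label{thm:risk}
Under Assumptions~\ref{a1} and~\ref{a2} there are constants $c',C'>0$ such that every estimator $\hf_n\in\cF(L,\pb,s,F)$ satisfies
\[
\tfrac12\Delta_n(\hf_n)-c'\phi_nL\log^2n\le R_n(\hf_n,f_0)\le2\Delta_n(\hf_n)+C'\phi_nL\log^2n .
\]
\end{theorem}

The proof also shows that the factors $\frac12$ and $2$ can be taken arbitrarily close to one, at the price of larger $c'$ and $C'$.

The original proofs of the limit theorems take the $\varepsilon$ of Assumption~\ref{a4} small enough that $n\xi_{1,r}(\xb_*)\to\infty$. We use a weaker, scale-free condition. Let $K_n$ be any deterministic bound on $|\hf_r(\xb_*)-\EE\hf_r(\xb_*)|$, and suppose that
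\begin{equation}\label{eq:V}
r\ge\sqrt n,\qquad B\gtrsim n,\qquad n\xi_{1,r}(\xb_*)/K_n^2\to\infty .
\end{equation}
Since $\gamma>1/2$ and $K_n=2F$ is always allowed, Assumption~\ref{a4} with $\varepsilon<1/\gamma-1$ implies \eqref{eq:V} at every $\xb_*\in\cX$. In the next two theorems $\xb_*$ may depend on $n$.

\begin{theorem}\label{thm:clt}
Under \eqref{eq:V},
\[
\frac{\hf^B(\xb_*)-\EE\hf_r(\xb_*)}{\omega_n(\xb_*)}\xrightarrow{d}\cN(0,1).
\]
Consequently $\EE\hf_r(\xb_*)$ may be replaced by $f_0(\xb_*)$ whenever
\begin{equation}\label{eq:bias}
\EE\hf_r(\xb_*)-f_0(\xb_*)=o\{\omega_n(\xb_*)\}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:var}
Under \eqref{eq:V}, $\hat\sigma_*^2/\omega_n^2(\xb_*)\xrightarrow{p}1$.
\end{theorem}

Under \eqref{eq:V} and \eqref{eq:bias}, the interval with endpoints $\psi'\{\hf^B(\xb_*)\pm z\hat\sigma_*\}$, where $z$ is a normal quantile, therefore has its nominal asymptotic coverage for $\EE(y|\xb_*)$.

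\medskip\noindent
{\em Remark.} \citet{ml} state Theorem~\ref{thm:clt} on sets $\mathcal A_{\delta_n}$ of probability at least $1-\delta_n$, taking as given the conclusion of their Proposition~1. That conclusion implies \eqref{eq:bias}, so one may take $\mathcal A_{\delta_n}=\cX$. Their proof instead derives \eqref{eq:bias} from Theorem~\ref{thm:risk}, for $\varepsilon$ so small that $\delta_n^2:=\phi_rL\log^2r/\inf_{\xb}\omega_n^2(\xb)\to0$. This version is covered too. By Theorem~\ref{thm:risk}, Assumption~\ref{a3} and \eqref{eq:basic} below, the function $(\EE\hf_r-f_0)^2/\omega_n^2$ has $P$-integral at most $C\delta_n^2$. By Markov's inequality it is at most $C\delta_n$ on a set of probability at least $1-\delta_n$, and Theorem~\ref{thm:clt} applies there.

\medskip
The following proposition explains why we work with \eqref{eq:V}. It is not used in the proofs of the theorems.

\begin{proposition}\label{prop:scope}
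(i) Assumptions~\ref{a1}--\ref{a4} together force $\varepsilon\ge c_*>1/\gamma-1$.
(ii) There is an unbiased rule satisfying Assumptions~\ref{a1}--\ref{a4} for which the conclusion of Theorem~\ref{thm:clt} fails at every point.
(iii) There is an unbiased rule satisfying both Assumptions~\ref{a1}--\ref{a4} and \eqref{eq:V}.
\end{proposition}

Thus a small $\varepsilon$ conflicts with the other assumptions, while an unrestricted $\varepsilon$ does not give normality. Condition \eqref{eq:V} has neither defect.

\section{Discussion}\label{sec:disc}

The proof of Theorem~\ref{thm:risk} uses the exponential family only through the conditional mean, the tail bound and the curvature of $\psi$. It therefore applies to quasi-likelihood fits as well. The proofs of Theorems~\ref{thm:clt} and~\ref{thm:var} use no property of networks other than boundedness. We have not verified \eqref{eq:V} or \eqref{eq:bias} for networks trained by gradient descent, and the example in Proposition~\ref{prop:scope}(iii) shows only that the hypotheses are consistent. Such a verification would need pointwise information that an integrated risk bound does not supply.

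\appendix
\bigskip
\begin{center}{\large\bf Supplementary Material}\end{center}

\section{Auxiliary Results and Proofs of Theorems}\label{sec:A}

\subsection{Preliminaries}

Let $\cN_n$ be the least size of a subset of $\cF$ that comes within $1/n$, in the supremum norm, of every member of $\cF$. All the probability in Theorem~\ref{thm:risk} is contained in the following statement.

\begin{proposition}\label{prop:key}
Let Assumption~\ref{a1} hold and $F\ge K$. There is a constant $C$, depending only on $\kappa$, $\psi$ and $F$, such that for every estimator $\tilde f\in\cF$ and every $0<\eta\le1$,
\[
\big|\EE P_n\ell_{\tilde f}-R_n(\tilde f,f_0)\big|\le\eta R_n(\tilde f,f_0)+\frac{e_n}{\eta},
\qquad e_n=\frac{C(1+\log\cN_n)}{n}.
\]
\end{proposition}

The rate comes from two deterministic facts about the network class.

\begin{lemma}\label{lem:entropy}
Under Assumption~\ref{a2}, $\log\cN_n\lesssim n\phi_nL\log^2n$.
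\end{lemma}

\begin{lemma}\label{lem:approx}
Under Assumption~\ref{a2}, $\inf_{f\in\cF}\|f-f_0\|_\infty^2\lesssim\phi_n$ for $f_0\in\cG$.
\end{lemma}

These three results are proved in Section~\ref{sec:B}. Let $U=|y|+\max_{[-F,F]}|\psi'|$, and let $c_->0$ and $c_+$ be the minimum and maximum of $\psi''$ on $[-F,F]$. For $f,g$ bounded by $F$,
\begin{equation}\label{eq:basic}
|\ell_f-\ell_g|\le U|f-g|,\qquad c_-P(f-f_0)^2\le2P\ell_f\le c_+P(f-f_0)^2 .
\end{equation}
The first inequality is the mean value theorem. The other two follow from Taylor's formula, since $\EE(\ell_f|\xb)=\psi(f)-\psi(f_0)-\psi'(f_0)(f-f_0)$.

\subsection{Proof of Theorem~\ref{thm:risk}}

Put $D_n=\EE P_n\ell_{\hf_n^{\opt}}$. Proposition~\ref{prop:key} with $\tilde f=\hf_n^{\opt}$ and $\eta=1$ gives $D_n\ge-e_n$. Minimality, \eqref{eq:basic} and Lemma~\ref{lem:approx} give $D_n\le\inf_{f\in\cF}P\ell_f\lesssim\phi_n$. Since $\EE P_n\ell_{\hf_n}=\Delta_n(\hf_n)+D_n$, Proposition~\ref{prop:key} with $\tilde f=\hf_n$ and Lemma~\ref{lem:entropy} yield
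\[
|\Delta_n(\hf_n)-R_n(\hf_n,f_0)|\le\eta R_n(\hf_n,f_0)+C\eta^{-1}\phi_nL\log^2n .
\]
Take $\eta=1/2$ and rearrange. This gives the theorem, with the lower factor $\frac23$ in place of $\frac12$. \qed

\subsection{Proof of Theorem~\ref{thm:clt}}

Theorems~\ref{thm:clt} and~\ref{thm:var} are unaffected by an affine change of the fitted values. We may therefore work with
\[
H_j=\{\hf^{(j)}(\xb_*)-\EE\hf_r(\xb_*)\}/K_n\in[-1,1],\qquad \xi=\xi_{1,r}(\xb_*)/K_n^2 .
\]
Put $\tau=r/n$ and $\omega=\tau\sqrt{n\xi}$, and write $\EE_*$ for expectation given the data.

The Hoeffding decomposition \citep{hoeffding,es} states that $H_j=\sum_{\emptyset\ne A\subset\cI_j}T_A$. Here $T_A$ is a function of $(\zb_i)_{i\in A}$ alone, the $T_A$ are centered and pairwise uncorrelated, and $T_i=T_{\{i\}}$ is the conditional mean, given $\zb_i$, of a normalized fit that uses $\zb_i$. Thus the $T_i$ are independent and identically distributed, with $|T_i|\le1$ and $\EE T_i^2=\xi$, and
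\[
r\xi\le\sum_{\emptyset\ne A\subset[r]}\EE T_A^2=\EE H_1^2\le1 .
\]
Together with \eqref{eq:V}, this gives all the order relations we need:
\begin{equation}\label{eq:orders}
1/B\lesssim1/n\le\tau^2,\qquad \tau=o(\omega),\qquad \omega^2\le\tau\to0 .
\end{equation}
Let $\rho_j=H_j-\sum_{i\in\cI_j}T_i$ and $\ub_j=\Jb_j-\tau\mathbf 1$.

\begin{lemma}\label{lem:overlap}
If $\tau\le1/2$, then $\EE(\EE_*\rho_1)^2+\EE\|\EE_*(\rho_1\ub_1)\|^2\le3\tau^2$.
\end{lemma}

\begin{proof}
The left side is $\EE\{(1+\ub_1^\top\ub_2)\rho_1\rho_2\}$, and $\ub_1^\top\ub_2=|\cI_1\cap\cI_2|-r\tau$. By symmetry we may fix $\cI_1=[r]$. Integrating over the data first, we obtain
\[
\sum_{A\subset[r],\,|A|\ge2}\EE T_A^2\cdot\PP(A\subset\cI_2)\cdot\EE\big(1+|[r]\cap\cI_2|-r\tau\;\big|\;A\subset\cI_2\big).
\]
Given that $\cI_2$ contains some specified indices, it contains any other index with probability at most $\tau$. So the last two factors are at most $\tau^{|A|}$ and $1+|A|$, and their product is at most $3\tau^2$. The $\EE T_A^2$ sum to at most one.
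\end{proof}

Given the data, the $H_j$ are independent and identically distributed, so $\EE(\bar H-\EE_*H_1)^2\le1/B\lesssim\tau^2$. Also $\EE_*H_1=\tau\sum_iT_i+\EE_*\rho_1$. By Lemma~\ref{lem:overlap} and \eqref{eq:orders},
\[
\frac{\bar H}{\omega}=\frac{1}{\sqrt{n\xi}}\sum_{i=1}^nT_i+O_p(\tau/\omega),\qquad \tau/\omega\to0 .
\]
The summands $T_i/\sqrt{n\xi}$ have total variance one and are bounded by $(n\xi)^{-1/2}\to0$, so the Lindeberg theorem applies. \qed

\subsection{Proof of Theorem~\ref{thm:var}}

For vectors $\Yb_1,\ldots,\Yb_B$ define
\begin{equation}\label{eq:Q}
Q(\Yb)=\frac{1}{B(B-1)}\sum_{j\ne k}\Yb_j^\top\Yb_k
=\frac{B}{B-1}\bigg(\|\bar\Yb\|^2-\frac1{B^2}\sum_j\|\Yb_j\|^2\bigg).
\end{equation}
After normalization, the expression in braces in \eqref{eq:sigma} is $Q(\Zb)$ with $\Zb_j=(H_j-\bar H)(\ub_j-\bar\ub)$, and the factor before it tends to one. Let $\Yb_j=H_j\ub_j$ and $\mub=\EE_*\Yb_1$. We show in turn that $\|\mub\|^2$, $Q(\Yb)$ and $Q(\Zb)$ equal $\omega^2\{1+o_p(1)\}$.

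The coordinates of $\ub_1$ are exchangeable and centered, have variance $\tau(1-\tau)$, and sum to zero. Hence $\EE\ub_1\ub_1^\top=a\Pi$, where $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$ and $a=\tau(n-r)/(n-1)$. Note that $a\le\tau$ and $a/\tau\to1$. With $\Tb=(T_1,\ldots,T_n)^\top$, we get
\[
\mub=a\Pi\Tb+\EE_*(\rho_1\ub_1),\qquad
\|\Pi\Tb\|^2=\sum_iT_i^2-\frac1n\Big(\sum_iT_i\Big)^2=n\xi+O_p(\sqrt{n\xi}),
\]
where the last step uses $\Var(T_i^2)\le\xi\le1$. Lemma~\ref{lem:overlap} now gives $\|\mub\|/\omega\xrightarrow{p}1$.

Given the data, $Q(\Yb)$ is a U-statistic of order two with mean $\|\mub\|^2$. Terms with disjoint index pairs are independent, and $|H_j|\le1$. Therefore
\[
\Var_*Q(\Yb)\le\frac{4\EE_*(\mub^\top\ub_1)^2}{B}+\frac{2\EE(\ub_1^\top\ub_2)^2}{B(B-1)}
\le\frac{4\tau\|\mub\|^2}{B}+\frac{2n\tau^2}{B(B-1)}\lesssim\tau^3\|\mub\|^2+\tau^4 .
\]
This is $o_p(\omega^4)$ by \eqref{eq:orders}, so $Q(\Yb)/\omega^2\xrightarrow{p}1$ by Chebyshev's inequality.

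It remains to account for the empirical centering. We have $\|\Yb_j\|\le\|\ub_j\|\le\sqrt r$, so $\|\bar\ub\|$ and $\|\bar\Yb-\mub\|$ are $O_p(\sqrt{r/B})$. By \eqref{eq:orders}, $\|\bar\ub\|$ and $\|\bar\Yb\|$ are then $O_p(\sqrt\tau)$. Theorem~\ref{thm:clt} gives $\bar H=O_p(\omega)$. Hence
\[
\|\bar\Zb-\bar\Yb\|=|\bar H|\,\|\bar\ub\|=O_p(\omega\sqrt\tau),\qquad
\max_j\|\Zb_j-\Yb_j\|\le\sqrt r\,|\bar H|+2\|\bar\ub\|=O_p(\omega\sqrt r).
\]
The second form in \eqref{eq:Q} gives $Q(\Zb)-Q(\Yb)=O_p(\omega\tau+\omega r/B)=o_p(\omega^2)$. \qed

\subsection{Proof of Proposition~\ref{prop:scope}}

(i) The Hoeffding decomposition gives $r\xi_{1,r}(\xb)\le\Var\hf_r(\xb)\le\EE\{\hf_r(\xb)-f_0(\xb)\}^2$. Integrate over $\xb$ and apply \eqref{eq:basic}, Theorem~\ref{thm:risk} and Assumption~\ref{a3}. The result is $r^{-\varepsilon}\lesssim r^{-c_*}\log^{\alpha+2}r$, so $\varepsilon\ge c_*$.

For the examples, take the standard Gaussian model with $f_0=0$, and let $B\in\{n,n+1\}$ be odd. Both rules below return constant networks, are unbiased, and have risk $O(1/r)$. They satisfy Assumption~\ref{a3} by the lower bound in Theorem~\ref{thm:risk}.

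(ii) Let $\hf_r=r^{-1}\prod_{i\le r}\sign(y_i)+r^{-4}\sum_{i\le r}\sign(y_i)$. Then $\xi_{1,r}=r^{-8}$, so Assumption~\ref{a4} holds with $\varepsilon=7$, and $\omega_n=r^{-3}n^{-1/2}$. An odd number of signs cannot sum to zero, so $|\hf^B|\ge(rB)^{-1}-r^{-3}$. Thus $|\hf^B|/\omega_n\ge\sqrt n\,(r^2/B-1)\to\infty$.

(iii) Let $\hf_r=r^{-1/2}\sign(\sum_{i\le r}y_i)$ and $K_n=r^{-1/2}$. Two centered, jointly normal variables with correlation $1/r$ have signs with covariance $(2/\pi)\arcsin(1/r)$. So $\xi_{1,r}\asymp r^{-2}$, and $n\xi_{1,r}/K_n^2\asymp n/r\to\infty$. \qed

\section{Proofs of the Auxiliary Results in Section~\ref{sec:A}}\label{sec:B}

\subsection{Proof of Proposition~\ref{prop:key}}

With $\lambda_0=1/(4F\kappa)$, the tail bound in Assumption~\ref{a1} gives $\EE(U^2e^{2F\lambda_0U}|\xb)\le C_0$ for a constant $C_0$. Put $C_1=\max(C_0/c_-,1/\lambda_0)$. We have $e^u\le1+u+u^2e^{|u|}/2$, and $|\ell_f|\le U|f-f_0|\le2FU$ by \eqref{eq:basic}. Hence, for $f\in\cF$ and $|\lambda|\le1/C_1$,
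\begin{equation}\label{eq:mgf}
Pe^{\lambda\ell_f}\le1+\lambda P\ell_f+\tfrac12C_0\lambda^2P(f-f_0)^2\le\exp\{(\lambda+C_1\lambda^2)P\ell_f\}.
\end{equation}
By independence, $S_f=\lambda(P_n-P)\ell_f-C_1\lambda^2P\ell_f$ satisfies $\EE e^{nS_f}\le1$ for each fixed $f$.

Fix a $1/n$-net in $\cF$ of size $\cN_n$, and let $\tilde g$ be its first element within $1/n$ of $\tilde f$. Jensen's inequality gives
\[
e^{n\EE S_{\tilde g}}\le\EE e^{nS_{\tilde g}}\le\sum_{g\text{ in the net}}\EE e^{nS_g}\le\cN_n .
\]
Taking logarithms, with $\lambda=\eta/C_1$ and then $\lambda=-\eta/C_1$, we obtain
\[
|\EE P_n\ell_{\tilde g}-\EE P\ell_{\tilde g}|\le\eta\,\EE P\ell_{\tilde g}+\frac{C_1\log\cN_n}{\eta n}.
\]
By \eqref{eq:basic}, replacing $\tilde g$ with $\tilde f$ changes each of the three expectations by at most $PU/n$. \qed

\medskip
This completes the part of Theorem~\ref{thm:risk} that is proved in \citet{ml}. For the two remaining lemmas they refer to \citet{sh}. We supply proofs because the network class there is slightly different, and its depth condition was later amended \citep{shv}.

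\subsection{Proof of Lemma~\ref{lem:entropy}}

We round the parameters, as in Lemma~5 of \citet{sh}. At most $s$ units of the first hidden layer have a nonzero outgoing weight, and the parameters of the others can be set to zero. So each $f\in\cF$ has a representation with at most $(p+2)s$ nonzero parameters in all.

Let $V=1+\max_lp_l\lesssim n$. By induction on $l$, the values in layer $l$ are bounded by $FV^l$, and they move by at most $l\delta FV^l$ when each parameter moves by at most $\delta$ within $[-1,1]$. Take $1/\delta=n(L+1)FV^{L+1}$. Two networks whose parameters round to the same multiples of $\delta$ are then within $1/n$ of each other. There are at most $(L+1)V^2$ parameters, so there are at most $\{1+4(L+1)V^2/\delta\}^{(p+2)s}$ rounded vectors. Choosing one member of $\cF$ for each that occurs gives $\log\cN_n\lesssim sL\log n$. \qed

\subsection{Proof of Lemma~\ref{lem:approx}}

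We combine the local Taylor expansions and sawtooth squaring of \citet{y17}, wide sawtooth functions as in \citet{lu}, and subgrids as in \citet{y18}. The composition step follows \citet{sh}.

Let $N\to\infty$ through the integers. Call a function {\em small} if it is computed by a network with $O(1)$ layers and $O(N)$ units and nonzero parameters, each parameter of size $N^{O(1)}$. The identity $u=\sigma(u)-\sigma(-u)$ lets us chain networks and equalize their depths. Hence compositions and bounded linear combinations of $O(1)$ small functions are small. So are sums of $O(N)$ small networks of bounded size.

{\em Step 1: polynomials.} On $[0,1]$ let $w(u)=u(1-u)$, let $I$ be its piecewise linear interpolant at the points $j/N$, and let $T(u)=\operatorname{dist}(Nu,\mathbb Z)$. Both $I$ and $T$ are small. On $[j/N,(j+1)/N]$,
\[
w(u)-I(u)=\Big(u-\frac jN\Big)\Big(\frac{j+1}N-u\Big)=N^{-2}w(T(u)).
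\]
Iterating gives $|w-\sum_{j=0}^{k-1}N^{-2j}I\circ T^{\circ j}|\le N^{-2k}$. Now use $u^2=u-w(u)$, rescaling, and $4uv=(u+v)^2-(u-v)^2$. For every fixed $k$, any fixed polynomial on a fixed cube is within $O(N^{-k})$ of a small function.

{\em Step 2: H\"older functions.} Let $g$ have $m$-H\"older norm at most $K$ on $[a,b]^t\subset[-K,K]^t$, and put $M=\lceil N^{1/t}\rceil$. Let $k$ range over the integers in $[Ma-1,Mb+1]$, and $\nu$ over the $O(N)$ $t$-tuples of such integers. Define
\[
\Lambda_\nu(\xb)=\prod_{i=1}^t\sigma(1-|Mx_i-\nu_i|),\qquad
\chi_\nu(\xb)=\sigma\Big(1-\sum_{i=1}^t\sigma(|Mx_i-\nu_i|-1)\Big).
\]
Let $\sum_\beta c_{\nu\beta}\xb^\beta$ be the Taylor polynomial of $g$, of the largest degree below $m$, at the point of $[a,b]^t$ nearest to $\nu/M$. Its coefficients are $O(1)$. The $\Lambda_\nu$ form a partition of unity on $[a,b]^t$, so $G=\sum_{\nu,\beta}c_{\nu\beta}\xb^\beta\Lambda_\nu$ is within $O(M^{-m})$ of $g$.

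On the support of $\Lambda_\nu$ we have $\chi_\nu=1$, and $\chi_{\nu'}=0$ for every other $\nu'\equiv\nu\pmod3$. Therefore, with congruences taken modulo $3$,
\[
G(\xb)=\sum_{e\in\{0,1,2\}^t}\sum_\beta\xb^\beta
\Big[\sum_{\nu\equiv e}c_{\nu\beta}\chi_\nu(\xb)\Big]
\prod_{i=1}^t\Big[\sum_{k\equiv e_i}\sigma(1-|Mx_i-k|)\Big].
\]
Each bracket is small. Each is also bounded, having $O(1)$ nonzero terms at any point. Thus $G$ is a fixed polynomial in $O(1)$ bounded small functions. By Step~1, $g$ is within $O(N^{-m/t})$ of a small function.

{\em Step 3: composition.} Approximate every coordinate of every $g_i$ by Step~2, clip it to $[a_{i+1},b_{i+1}]$ with two further units, and compose. Since $g_i$ is H\"older continuous of order $m_i\wedge1$, the error after stage $i$ satisfies $E_i\lesssim E_{i-1}^{m_i\wedge1}+N^{-m_i/t_i}$, with $E_{-1}=0$. We obtain a small $f$ with $|f|\le K\le F$ and $\|f-f_0\|_\infty\lesssim\max_iN^{-m_i^*/t_i}$.

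{\em Step 4: membership in $\cF$.} Suppose that $f$ has $L_0$ hidden layers and parameters bounded by $N^k$, with $k$ a fixed integer. Replace $(\Wb_l,\vb_l)$ by $(N^{-k}\Wb_l,N^{-k(l+1)}\vb_l)$. The parameters now lie in $[-1,1]$, and by homogeneity of $\sigma$ the output is $N^{-k(L_0+1)}f$. To multiply an output $u$ by $N$, form $\sigma(u)$ and $\sigma(-u)$, copy each $N$ times in the next layer, and add the copies with weights $\pm1$. Doing so $k(L_0+1)$ times restores $f$, with $O(1)$ layers and $O(N)$ units and nonzero parameters.

Extending the depth to $L$ with identity layers costs a further $O(N+L)$ parameters, and $L=o(n\phi_n)$. Take $N=\lfloor c_1n\phi_n\rfloor$ with $c_1>0$ small enough. Then Assumption~\ref{a2} gives $f\in\cF$ for large $n$. Finally, $n\phi_n\ge n^{t_i/(2m_i^*+t_i)}$ for each $i$, so $N^{-2m_i^*/t_i}\lesssim n^{-2m_i^*/(2m_i^*+t_i)}\le\phi_n$. \qed

\end{document}
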